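# On the Connectivity Needed for Exact Localization of Planar Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network can be localized by covering it with cliques and registering them in a common frame. Sanyal, Jaiswal and Chaudhury proposed a flow test, quasi connectivity, for checking whether the cliques overlap enough. Existing analyses of this test treat the cliques as abstract sets. We ask what it certifies once we use the fact that they come from a radio range. For a planar unit disk graph with no three nodes collinear, we prove that a quasi 7-connected clique cover determines all distances by trilateration. It also makes semidefinite registration exact, after a simple enlargement of the cover that is unnecessary if all maximal cliques are used. The constant 7 is optimal. If the anchor patch is counted in the test, the optimal constant is 9. In three dimensions no constant works. We then drop the clique cover: there is an absolute constant $k$ such that every generic $k$-connected unit disk graph is universally rigid and can be localized in polynomial time. This remains true when the radio range varies by a factor below $\sqrt2$, but universal rigidity can fail above $\sqrt2$ and in three dimensions.

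**Index Terms.** Sensor networks, localization, registration, rigidity, unit disk graph, semidefinite programming.

## I. Introduction

The nodes of a wireless network can measure distances only to nearby nodes. Sensor network localization is the task of recovering all positions from these measurements. We write $\mathcal N$ for the set of nodes and $\bar x_v\in\mathbb R^d$ for the position of node $v$. Some nodes may be *anchors*, whose positions are known. The measured pairs are the edges of the *measurement graph* $\mathcal G$, and all measurements are exact.

In the standard model, two nodes are adjacent exactly when their distance is at most the radio range $r$. Then $\mathcal G$ is a *unit disk graph*, or a *unit ball graph* if $d\ge3$. More generally, $\mathcal G$ has *range ratio* $\lambda\ge1$ if all pairs at distance at most $r$ are adjacent and no pair at distance above $\lambda r$ is. The nodes are in *general position* if any $d+1$ of them are affinely independent. They are *generic* if their coordinates are algebraically independent over $\mathbb Q$.

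### A. Recovery Guarantees

Localization is NP-hard even for unit disk graphs [2]. Connectivity is known to give uniqueness: generic $d(d+1)$-connected graphs are globally rigid [3], [4]. This does not provide an efficient way of finding the solution. Exactness of the usual semidefinite program (SDP) requires uniqueness in all higher dimensions as well [5]. Complete bipartite graphs show that connectivity alone does not give this [6]. Known sufficient conditions for efficient recovery include a trilateration ordering [7], [8], and knowledge of the square of a generic $(d+1)$-connected graph [9].

Sanyal, Jaiswal and Chaudhury [1] cover $\mathcal G$ with maximal cliques and register them using the SDP of [10]. They proved that quasi $(d+1)$-connectivity is necessary for uniqueness, and conjectured that it is sufficient in general position. They also asked how rigidity affects the tightness of the SDP.

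For generic positions, Singh and Chaudhury [11] proved the conjecture when $d=2$ and disproved it when $d\ge3$. Jackson, Jordán and Villányi [12] recently showed that 5-connected graphs with every edge in a $K_5$ are generically globally rigid in $\mathbb R^3$. These results concern uniqueness at generic positions, and they do not use the radio range.

### B. Contributions

We show that, in the plane, the radio range turns constant connectivity into a guarantee of efficient recovery.

(i) We determine the quasi connectivity needed to register the cliques of a unit disk graph in general position. It is 7 without the anchor patch and 9 with it. The same constants govern uniqueness, recovery by trilateration, and tightness of the SDP. In particular, the conjecture in [1] is false in the plane under its original hypothesis, even for maximal cliques.

(ii) For generic positions, we show that constant vertex connectivity of $\mathcal G$ suffices for polynomial-time localization, for every range ratio below $\sqrt2$. We do not determine the best constant here, and the one given by our proof is large.

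(iii) We show that both rigidity statements fail in three dimensions for every constant, and that the second fails for every range ratio above $\sqrt2$.

We borrow several tools. Growing cliques by trilateration is used in [13]. Its combinatorial form is weak saturation, whose link to rigidity is due to Kalai [14]; see also [15]. We also use the planar supports of Raman and Ray [16], the sampling argument of Clarkson and Shor [17], and a crossing property from geometric routing, where the ratio $\sqrt2$ also appears [18].

### C. Organization

Section II states the problem and the results. Section III replaces cliques by disks, and Section IV gives two rules for inferring distances. The registration theorem is proved in Section V. Section VI contains the examples showing sharpness, and Section VII concludes. The proof of the vertex-connectivity theorem is in Section VIII.

## II. The Rigidity Problem

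A *system* is a family of subsets of $\mathcal N$, called *patches*, that cover $\mathcal N$ and have at least $d+1$ nodes each. In patch $i$ we know local coordinates $x_{v,i}$ satisfying $\bar x_v=\bar O_ix_{v,i}+\bar t_i$ for an unknown rigid transform $(\bar O_i,\bar t_i)$. The anchors, if used, form one patch $\mathcal A$, which need not be a clique of $\mathcal G$.

The system is *rigid* if every placement of the nodes in $\mathbb R^d$ that is congruent to $\bar x$ on each patch is congruent to $\bar x$. A graph on $\mathcal N$ is *universally rigid* at $\bar x$ if every placement in any $\mathbb R^D$ that preserves its edge lengths preserves all distances.

The relaxation used in [1], [10] starts from the cost
$$\sum_i\ \sum_{v\text{ in patch }i}\|y_v-O_ix_{v,i}-t_i\|^2.\tag{1}$$
Its minimum over the $y_v$ and $t_i$ is a linear function of the Gram matrix $G=(O_i^\top O_j)_{i,j}$. The SDP minimizes this function over all $G\succeq0$ with identity diagonal blocks. Equivalently, it minimizes (1) over $y_v,t_i\in\mathbb R^D$ and $D\times d$ matrices $O_i$ with orthonormal columns, where $D$ is unrestricted. We call it *tight* if the Gram matrix of the $\bar O_i$ is its only minimizer.

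**Definition II.1 (Quasi connectivity, [1]).** A system is *quasi $k$-connected* if, in the bipartite node–patch incidence graph, any two patches are joined by at least $k$ paths, no two of which share a node of $\mathcal N$.

By Menger's theorem, an equivalent condition is the following: whenever the patches are split into two nonempty families, at least $k$ nodes occur in both. It can be tested by maximum flow [1].

**Problem II.2.** Suppose that the patches are cliques of a unit disk graph in general position. Does some fixed quasi connectivity force rigidity and tightness? If so, what is the least value?

We must allow the system to use the measurements immediately around its cliques; see the remark after Example 3.

**Definition II.3 (Filling).** Consider a system consisting of cliques $\mathcal C_1,\dots,\mathcal C_M$ of $\mathcal G$, and possibly $\mathcal A$. A *filling* is a system obtained by adding cliques of $\mathcal G$ so that the following holds for $1\le i\le M$. If $w\notin\mathcal C_i$ has at least three neighbors in $\mathcal C_i$, then some patch contains $w$ and three nodes of $\mathcal C_i$.

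At most $M|\mathcal N|$ added cliques are needed, and they can be read off from $\mathcal G$. None are needed if the $\mathcal C_i$ are all the maximal cliques with at least three nodes.

**Theorem II.4 (Sufficient condition).** Let $\mathcal G$ be a unit disk graph in general position in $\mathbb R^2$, and let $\mathcal C_1,\dots,\mathcal C_M$ be a system of cliques of $\mathcal G$. Suppose that

(a) $\mathcal C_1,\dots,\mathcal C_M$ is quasi 7-connected, or

(b) $\mathcal C_1,\dots,\mathcal C_M,\mathcal A$ is quasi 9-connected.

Then every filling of the respective system is rigid, and its SDP is tight. Moreover, all pairwise distances can be computed in polynomial time by trilateration.

**Theorem II.5 (Sharpness).** There are unit disk graphs in general position whose system of all maximal cliques is quasi 6-connected and not rigid. With an anchor patch included, the system can be quasi 8-connected and not rigid. For every $d\ge3$ and every $k$, there is a unit ball graph in general position whose system of all maximal cliques is quasi $k$-connected and not rigid.

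Our last theorem makes no assumption about cliques.

**Theorem II.6 (Vertex connectivity).**

(a) For every $1\le\lambda<\sqrt2$ there is an integer $k(\lambda)$ with the following property. If the nodes are generic in $\mathbb R^2$, and $\mathcal G$ has range ratio $\lambda$ and is $k(\lambda)$-connected, then $\mathcal G$ is universally rigid at $\bar x$. Moreover, all pairwise distances can be computed in polynomial time.

(b) For every $k$, there are generic $k$-connected measurement graphs that are not universally rigid, both when $d=2$ and $\lambda>\sqrt2$, and when $d\ge3$ and $\lambda=1$.

Running times count arithmetic operations and square roots. With three anchors, part (a) also makes the SDP of [5] exact.

As an application, place $n$ independent uniform nodes in the unit square. If $\pi nr^2\ge(1+\varepsilon)\log n$, then for each fixed $k$ the unit disk graph is $k$-connected with probability tending to one [19]. Exact polynomial-time localization is therefore possible at the connectivity threshold. The trilateration guarantee in [7] requires $\pi nr^2>8\pi\log n$; see also [8].

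## III. Partitioning

A clique need not be the set of nodes in a disk. However, every clique with five nodes lies in a disk whose remaining nodes can be trilaterated from it.

**Proposition III.1 (Enclosing disk).** Let $\mathcal C$ be a clique with at least five nodes in a unit disk graph. There is a closed disk containing $\mathcal C$ in which every node has at least three neighbors in $\mathcal C$.

*Proof.* Let $W$ be the set of nodes outside $\mathcal C$ with at most two neighbors in $\mathcal C$. We seek a function $f(x)=\|x\|^2-2z^\top x+c$ with
$$f(\bar x_a)\le0\quad(a\in\mathcal C),\qquad f(\bar x_w)>0\quad(w\in W).$$
Each condition defines a half-space of parameters $(z,c)\in\mathbb R^3$. By Helly's theorem, it suffices to satisfy any four of them.

Suppose that at most two of the four come from $W$. These nodes have at most four neighbors in $\mathcal C$ altogether, so some $e\in\mathcal C$ is adjacent to none of them. Then $f(x)=\|x-\bar x_e\|^2-r^2$ works.

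Otherwise, at most one of the four comes from $\mathcal C$. Call its node $a$, choosing $a\in\mathcal C$ arbitrarily if there is none. Then $f(x)=\|x-\bar x_a\|^2$ works.

Hence all the conditions can be met, and $\{f\le0\}$ is the required disk. ∎

For disks we have the following special case of a theorem on non-piercing regions.

**Theorem III.2 (Planar support, [16]).** Given finitely many disks and points in the plane, there is a planar graph whose vertices are the disks, such that the disks containing any one of the points induce a connected subgraph.

Degenerate positions cause no difficulty, since closed disks can be enlarged and perturbed slightly without changing which points they contain.

## IV. Localization

In this section $d=2$ and the nodes are in general position. Let $H$ be a graph on $\mathcal N$ whose edge lengths are known. A *block* is a maximal clique of $H$ with at least three nodes. We enlarge $H$ by two rules.

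**Rule T.** If two nodes are both adjacent to all three nodes of a triangle, join them.

**Rule B.** If $K$ and $K'$ are blocks with nine disjoint edges between $K\setminus K'$ and $K'\setminus K$, join all pairs in $K\cup K'$.

Rule B is a linearization of the kind used to estimate relative pose from ranges [20]. It is needed only for Theorem II.6.

**Proposition IV.1 (Validity).** The length of an edge added by Rule T can be computed from the known lengths. It is preserved by every placement in any $\mathbb R^D$ that preserves the known lengths. The same holds for Rule B if the nodes are generic.

*Proof.* In Rule T, each of the two nodes forms a clique with the triangle. In any such placement, it therefore lies in the plane of the triangle, at the position determined by its three distances. This fixes the distance between the two nodes.

For Rule B, let $y$ and $y'$ be isometric placements of $K$ and $K'$ in some $\mathbb R^D$. Write $\hat x=(x,1)\in\mathbb R^3$. The quadratic terms in each argument cancel in the following difference, so
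$$\|y_a-y'_b\|^2-\|\bar x_a-\bar x_b\|^2=\hat{\bar x}_a^\top Q\,\hat{\bar x}_b\qquad(a\in K,\ b\in K')\tag{2}$$
for some $3\times3$ matrix $Q$.

The tensors $\hat x\otimes\hat x'$ span $\mathbb R^9$. The determinant of nine of them is thus a nonzero integer polynomial in the 18 points. By genericity, the tensors of our nine edges are independent. If a placement preserves these nine lengths, then $Q=0$, and it preserves all distances in $K\cup K'$.

To compute the new distances, place $K$ and $K'$ separately in the plane. The left side of (2) is affine in each of $y_a$ and $y'_b$, and it is known on the nine edges. A nonsingular $9\times9$ linear system determines it on all pairs. ∎

**Proposition IV.2 (Blocks).** Suppose that Rule T adds no edge to $H$.

(i) A node outside a block has at most two neighbors in it. Distinct blocks share at most two nodes, so each clique with at least three nodes lies in a unique block.

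(ii) Let $K_1,K_2,K_3$ be distinct blocks. If each two of them share a node that is not in the third, then each two share exactly one node.

(iii) Suppose that Rule B also adds no edge, and let $K\ne K'$ be blocks. Then some set of at most ten nodes meets every edge with one end in $K$ and the other in $K'$.

*Proof.* (i) By Rule T, a node with three neighbors in a block is adjacent to every other node of it, and hence belongs to it. For the second statement, a node of $K'\setminus K$ is adjacent to all of $K\cap K'$.

(ii) Take $w\in(K_2\cap K_3)\setminus K_1$. It is adjacent to all of $K_1\cap K_2$ and to a node of $(K_1\cap K_3)\setminus K_2$. By (i), $|K_1\cap K_2|\le1$. The other pairs are symmetric.

(iii) By König's theorem, at most eight nodes cover the edges between $K\setminus K'$ and $K'\setminus K$. Add the nodes of $K\cap K'$. ∎

The rules can be exhausted in polynomial time. We try Rule B only when Rule T adds nothing. By (i), the blocks can then be listed from the triangles, and Rule B is tested by bipartite matching.

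## V. Registration

We now combine planarity with Proposition IV.2. The next proposition is the source of the constant 7.

**Proposition V.1 (Small cut).** Suppose that Rule T adds no edge to $H$. Consider a nonempty finite family of disks, each labeled with a block that contains all nodes in that disk. Then there is a nonempty subfamily, all with the same label, such that at most six nodes lie both in a disk of the subfamily and in a disk outside it.

*Proof.* Start with the planar graph of Theorem III.2. If an edge has equal labels at its ends, contract it and delete loops and parallel edges. If there is no such edge, add an edge that keeps the graph simple and planar. Repeat until neither step is possible.

The result is a maximal planar graph on $t\ge1$ vertices, in which adjacent vertices have different labels. Each vertex represents a subfamily of disks with one label.

Consider a vertex with label $K$, whose neighbors have labels $K_1,\dots,K_n$. Put $S_j=K\cap K_j$, so that $|S_j|\le2$. Suppose that a node lies in a disk of this vertex and in a disk of another vertex. The disks containing the node were connected in the original graph, so the node lies in a disk of a neighboring vertex. Hence it belongs to some $S_j$. It therefore suffices to find a vertex with
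$$|S_1\cup\dots\cup S_n|\le6.\tag{3}$$

This is immediate if $t\le4$. Otherwise the graph is a triangulation with $2t-4$ faces. Call a face *special* if its three labels satisfy the hypothesis of Proposition IV.2(ii).

We let the faces pay their vertices. Consider a face with labels $K,K',K''$. The vertex labeled $K$ receives one payment for each of the two sets
$$(K\cap K')\setminus K''\qquad\text{and}\qquad(K\cap K'')\setminus K'$$
that is nonempty. A payment is worth 2 if the face is special and 3 otherwise. A special face makes six payments, and any other face makes at most four. Thus each face pays at most 12, and the total is at most $24t-48$. We finish by showing that a vertex violating (3) receives at least 24.

List its neighbors in cyclic order. Call a nonempty set $S_{j+1}\setminus S_j$ an *entry*, and a nonempty set $S_j\setminus S_{j+1}$ an *exit*. The vertex is paid once for each entry and each exit. At a special face, $S_j$ and $S_{j+1}$ are distinct singletons.

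Suppose first that some node lies in every $S_j$. Then no incident face is special, and each $S_j$ contains at most one further node. There are at least six further nodes, and each gives its own entry and exit. The vertex receives at least 36.

Now suppose that no node lies in every $S_j$. Each of the seven or more nodes then occurs in an entry and in an exit. If $\sigma$ incident faces are special, the other faces account for at least $\lceil(7-\sigma)/2\rceil$ entries and at least as many exits. The vertex receives at least
$$4\sigma+6\lceil(7-\sigma)/2\rceil.$$
This equals 24 for $\sigma=0$ and 26 for $\sigma=2$. For $\sigma\ge3$ it is at least $21+\sigma\ge24$.

For $\sigma=1$, the vertex receives less than 24 only if the other faces have exactly three entries and three exits. All six must then have size two. Consequently, all $|S_j|$ have the same parity. The special face shows that this parity is odd, so every $S_j$ is a singleton. This contradicts the existence of an entry of size two. ∎

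*Proof of Theorem II.4.* Join two nodes whenever they lie in a common patch of the filling, and exhaust Rule T to obtain $H$. We claim that $H$ is complete.

Suppose not. Then $M\ge2$, so quasi connectivity gives $|\mathcal C_i|\ge7$ for every $i$. Let $K_i$ be the block containing $\mathcal C_i$, and let $D_i$ be the disk given by Proposition III.1. By Definition II.3 and Proposition IV.2(i), every node in $D_i$ belongs to $K_i$. Label $D_i$ with $K_i$. Since the $\mathcal C_i$ cover $\mathcal N$, the labels are not all equal.

In case (a), Proposition V.1 gives a nonempty proper subfamily of the $\mathcal C_i$ that shares at most six nodes with the rest. This contradicts quasi 7-connectivity.

In case (b), let $K_0$ be the block containing $\mathcal A$. Apply Proposition V.1 only to the disks whose label is not $K_0$. We obtain a nonempty family of cliques with a common label $K\ne K_0$. It shares at most six nodes with the other cliques not labeled $K_0$. Any node that it shares with $\mathcal A$, or with a clique labeled $K_0$, lies in $K\cap K_0$. Thus at most eight nodes are shared in all, which contradicts quasi 9-connectivity.

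Hence $H$ is complete. By Proposition IV.1, all distances can be computed, and a placement in any $\mathbb R^D$ that is congruent to $\bar x$ on each patch is congruent to $\bar x$. In particular, the filling is rigid.

Finally, the true transforms give cost zero in (1), so every minimizer of the SDP does too. The corresponding $y$ is congruent to $\bar x$ on each patch. Therefore $y_v=U\bar x_v+s$ for some $U$ with orthonormal columns. Each patch has three non-collinear nodes, so $O_i=U\bar O_i$, and hence $O_i^\top O_j=\bar O_i^\top\bar O_j$. ∎

The last paragraph applies unchanged to the form of (1) in [1], where the anchor variables are tied to the transform of the anchor patch. If the patches are already the node sets of disks, of any radii, the proof needs neither Proposition III.1 nor a filling. This covers one-hop neighborhoods and nearest-neighbor patches whose local coordinates are known.

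## VI. Examples

### A. Proof of Theorem II.5

Let $B$ be an $e$-edge-connected bipartite graph with sides $U$ and $W$. Let $1\le s\le d$, and suppose that $e\ge2$ and $k=se\ge d+1$. We build a network with one *body* for each vertex of $B$ and $s$ shared nodes, called *pins*, for each edge.

*Pins.* Identify $\mathbb R^d$ with $\mathbb C\times\mathbb R^{d-2}$. For unit complex numbers $\omega_i$, define the isometries
$$g_i(z,\xi)=(\omega_iz,\xi)\quad(i\in U),\qquad g_j(z,\xi)=(\omega_j\bar z,\xi)\quad(j\in W).$$
For each edge $ij$, the maps $g_i$ and $g_j$ agree on a hyperplane $L_{ij}$. Choose the $\omega_i$ so that these hyperplanes are distinct.

Choose $s$ pins on each $L_{ij}$, one at a time. Each should avoid the other hyperplanes and the affine hull of any $d$ or fewer earlier pins. No such hull contains $L_{ij}$, since fewer than $d$ earlier pins lie on $L_{ij}$. So the choice is possible, and the pins are in general position.

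*Trees.* For each vertex $i$, draw a polygonal tree $T_i$ whose leaves are the pins of the edges at $i$. We require the trees to be disjoint except at the pins, where two trees arrive from opposite directions.

This is always possible if $d\ge3$. If $d=2$, it is possible when $B$ is planar. Draw $B$ with $s$ parallel copies of each edge, and mark a point on each copy. Move the marks to the pins by a homeomorphism of the plane, and replace the arcs by polygonal ones that are straight at the pins.

*Nodes.* Take $r$ small, and delete from each tree the points closer than $0.6r$ to its pins. The trimmed trees are connected and more than $r$ apart. Each pin is within range of its own two trees, and of no other tree or pin.

On each trimmed tree, choose finitely many sites that include the leaves and are connected by steps shorter than $r$. Perturb the sites so that no distance among sites and pins equals $r$. Replace each site by a *cluster* of $k$ nodes, so close to it that adjacency is unchanged, keeping all nodes in general position. Body $i$ consists of the clusters and pins of $T_i$.

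*Quasi connectivity.* Every maximal clique lies in one body. It consists of one or more whole clusters and at most one pin. Suppose that the maximal cliques are split into two nonempty families sharing fewer than $k$ nodes. Then no cluster is shared.

Adjacent clusters lie in a common maximal clique, so all maximal cliques of a body are in the same family. The split therefore induces a cut of $B$. All pins of that cut are shared, and there are at least $se=k$ of them, a contradiction. Thus the system is quasi $k$-connected.

*A second solution.* Put $y_v=g_i(\bar x_v)$ for $v$ in body $i$. This is well defined at the pins and is congruent to $\bar x$ on every patch. Each body affinely spans $\mathbb R^d$, and the $g_i$ are not all equal. Hence $y$ is not congruent to $\bar x$.

**Example 1.** Take $d=s=2$, and let $B$ be the graph of the cube. It is planar, bipartite and 3-edge-connected. This gives $k=6$.

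**Example 2.** Take $d=s=2$, and let $B'$ be the vertex–face incidence graph of the cube. It is planar and 3-connected, with eight vertices of degree three and six of degree four. Form the bipartite graph $B$ by joining a new vertex $0$ to the eight vertices of degree three.

The graph $B$ is 4-edge-connected. Indeed, let $S$ be a nonempty set of vertices of $B'$. If $S$ contains all of them, eight edges leave it. If $S$ is a proper subset containing a vertex of degree three, then at least three edges of $B'$ and one edge to $0$ leave it. Otherwise $S$ consists of pairwise nonadjacent vertices of degree four.

Carry out the construction without the tree $T_0$, so that only planarity of $B'$ is needed. Declare the 16 pins of vertex $0$ to be the anchors. They form body $0$, whose only patch is $\mathcal A$. The arguments above apply with $k=8$. Composing $y$ with $g_0^{-1}$ keeps the anchors fixed.

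**Example 3.** For $d\ge3$ and $k\ge d+1$, take $s=1$ and $B=K_{k,k}$.

These three examples prove Theorem II.5. ∎

The pins also show why Theorem II.4 needs a filling. Take $d=2$, $s=1$ and $B=K_{k,k}$, use only the pins as nodes, and let the pins of each vertex form a patch. For large $r$, all patches are cliques. The system is quasi $k$-connected and not rigid.

### B. Proof of Theorem II.6(b)

We may assume $k\ge d+1$. Draw $K_{k,k}$, with sides $U$ and $W$, using polygonal edges. Use no crossings if $d\ge3$, and only right-angle crossings of two edges if $d=2$. Arrange that each edge, directed from $U$ to $W$, passes vertically upward through a marked point that is not a crossing. Cutting at the marks gives one piece for each vertex.

Take $r$ small. At each mark, delete the part of the drawing closer than $0.9r$, and put single nodes $0.3r$ below and above the mark. Call the edge between these two nodes a *bar*. Fill the remaining pieces with clusters of $k$ nodes as before. Body $i$ consists of the clusters on piece $i$ and the bar ends adjacent to them.

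If $d=2$, we modify each crossing before placing the clusters. Fix $\mu$ with $\sqrt2<\mu<\lambda$. Delete the part closer than $\mu r/2$ to the crossing, and put clusters at the four ends. Neighboring ends are at distance $\mu r/\sqrt2>r$, and opposite ends are at distance $\mu r<\lambda r$. We join opposite clusters completely. All other edges of $\mathcal G$ are the pairs at distance at most $r$.

The only edges between different bodies are the $k^2$ disjoint bars. Deleting fewer than $k$ nodes leaves every body connected and destroys fewer than $k$ bars. Hence $\mathcal G$ is $k$-connected. A small perturbation makes the nodes generic and preserves the range ratio.

Now raise every body in $U$ by $0.1r$. The squared length of bar $ij$ falls by an amount $\epsilon_{ij}$, which is as close to $0.11r^2$ as we wish. The edge lengths of a regular simplex can be perturbed freely. So there are $w_i\in\mathbb R^{2k-1}$ with $\|w_i-w_j\|^2=\epsilon_{ij}$ for all $i\in U$ and $j\in W$.

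Append the coordinates $w_i$ to every node of body $i$. All edge lengths are restored, and the nodes now span more than $d$ dimensions. Thus $\mathcal G$ is not universally rigid at $\bar x$. ∎

## VII. Conclusion

For planar networks in general position, the flow test of [1] certifies exact recovery from a filling once its target is raised from 3 to 7, or to 9 when the anchor patch is counted. No smaller targets work. For generic planar networks, constant vertex connectivity is already enough for efficient localization. We have not determined the least such constant, even for $\lambda=1$. Our results also assume exact distances, and error bounds under noise would require a quantitative form of general position.

## VIII. Supplementary

### A. Proof of Theorem II.6(a)

Scale so that $r=1$, and choose $\delta>0$ with $\lambda/\sqrt2+2\delta\le1$. Tile the plane with half-open square *cells* of diameter $\delta$. Let $m$ be the number of cells within distance $\lambda$ of a given cell, including itself. All implied constants below depend only on $\lambda$.

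Let $\mathcal G$ be $k$-connected, with $k\ge m(2m+1)$. Exhaust Rules T and B on $\mathcal G$ to obtain $H$. By Proposition IV.1, it suffices to show that $H$ is complete when $k$ is large. Suppose that it is not. We will divide the nodes into large regions and separate one of them from the rest by $O(1)$ nodes. Blocks refer to $H$, while edges and neighbors refer to $\mathcal G$ unless stated otherwise.

**Step 1: Colors.** Call a cell *heavy* if it has at least $2m+1$ nodes. These nodes form a clique, and the block containing them is the *color* of the cell.

Every node has at least $k/m$ neighbors in one of the $m$ cells near its own. Let each node choose such a cell, which is necessarily heavy. The *home* of a node is its own cell if that is heavy, and its chosen cell otherwise. Give each node the color of its home. By Proposition IV.2(i), each node belongs to its color. Since $H$ is not complete, at least two colors occur.

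Call an edge *strong* if both ends lie in heavy cells, possibly the same cell, and have the same color. We need two facts.

(F1) *Every heavy cell has a strong edge to a cell with at least $k/m$ nodes.* Indeed, three of its $2m+1$ or more nodes choose the same cell. These three belong to the colors of both cells, so the colors coincide.

(F2) *If two edges cross, then an end of one is adjacent to an end of the other. If both edges are strong, they have the same color.* Indeed, the edges are the diagonals of a convex quadrilateral, and one of its angles is at least $\pi/2$. The squares of the two sides at that angle sum to at most $\lambda^2$, so one side has length at most $\lambda/\sqrt2$. By the choice of $\delta$, the nodes in the cells containing the ends of this side form a single clique.

**Step 2: Regions.** Draw $\mathcal G$ with straight edges and add a vertex at each crossing. This gives a plane graph $\Pi$, whose paths we measure by Euclidean length.

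Call a vertex of $\Pi$ a *seed* if it lies on a strong edge, and label it with the color of that edge. By (F2), the label is well defined. Every node in a heavy cell is a seed, so every vertex of $\Pi$ is within $\Pi$-distance $3\lambda/2$ of a seed.

Take a shortest-path forest rooted at the seeds, and give each vertex the label of its root. A *region* is a connected component of the subgraph of $\Pi$ induced by the vertices of one label. Let $t\ge2$ be the number of regions.

Each vertex lies in the region of its root. Each strong edge lies within one region, and so do the nodes of each heavy cell. Together with (F1), this gives the following.

(R1) Every vertex of $\Pi$ is within $\Pi$-distance $2\lambda<3$ of a node that lies in a heavy cell and in the same region. In particular, a set of diameter $O(1)$ contains vertices of only $O(1)$ regions.

(R2) Every region contains at least $k/m$ nodes.

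**Step 3: Close pairs.** Call two regions *close* if their $\Pi$-distance is at most 5. We show that there are $O(t)$ close pairs, using the sampling method of [17].

For each close pair, fix a shortest path in $\Pi$ between its two regions. A third region *disturbs* the pair if it has a vertex within Euclidean distance 5 of this path. By (R1), at most $q$ regions disturb any pair, for some constant $q\ge2$.

Keep each region independently with probability $1/q$. A pair *survives* if both its regions are kept and no region disturbing it is kept. This happens with probability at least
$$q^{-2}(1-1/q)^q\ge\frac1{4q^2}.$$

The path of a surviving pair meets kept regions only at its ends. The paths of two different surviving pairs are disjoint, since otherwise a region of one pair would disturb the other. Contracting the kept regions thus shows that the surviving pairs are the edges of a minor of $\Pi$. This minor is planar, so at most $3t$ pairs survive. Taking expectations, there are at most $12q^2t$ close pairs.

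**Step 4: Covering the edges between regions.** Call an edge *mixed* if its ends have different colors. The homes of its ends lie in regions at $\Pi$-distance at most $3\lambda<5$. The labels of these two regions are distinct blocks containing the respective ends.

Apply Proposition IV.2(iii) to the labels of each close pair with distinct labels, and take the union of the resulting sets. This gives a set $Z$ of $O(t)$ nodes that meets every mixed edge.

We claim that every edge whose ends lie in different regions is within Euclidean distance $O(1)$ of $Z$. Such an edge contains an edge of $\Pi$ whose ends have different labels. By (R1), the latter extends to a walk in $\Pi$ of length less than 8 that joins nodes $a$ and $b$ in heavy cells of different colors.

Consider the edges of $\mathcal G$ along which this walk runs. Consecutive ones coincide, share an end, or cross. By (F2), their ends induce a connected subgraph of $\mathcal G$. This subgraph contains $a$ and $b$, so it contains a mixed edge, and hence a node of $Z$. This proves the claim.

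An edge between different regions is not strong. It is therefore mixed, or it has an end in a cell that is not heavy. Add all such ends to $Z$ to obtain $Z'$. By the claim, they lie in $O(|Z|)$ cells, each with at most $2m$ nodes. Thus $|Z'|=O(t)$, and $Z'$ meets every edge between different regions.

**Step 5: A separator.** For a region $R$, let $Z_R$ be the set of nodes in $Z'$ that are incident to an edge with exactly one end in $R$. By (R1), each node belongs to $O(1)$ of these sets. Hence $\sum_R|Z_R|=O(t)$, and some region $R$ has $|Z_R|\le c$, where the integer $c$ depends only on $\lambda$.

Suppose that $k>cm$. By (R2), every region has a node outside $Z_R$. Deleting $Z_R$ removes all edges leaving $R$, and so disconnects $\mathcal G$. Since $c<k$, this contradicts $k$-connectivity. The theorem follows with $k(\lambda)=m\max\{2m+1,\,c+1\}$. ∎
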